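\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}

\title{Optimal volatility estimation for the geometric telegraph process observed on a coarse grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric telegraph process $S(t)=s_0\exp\{(\mu-\frac12\sigma^2)t+\sigma X(t)\}$, where $X$ has speed $v$ and unknown switching rate $\lambda$, is observed at the times $i\Delta$, $i=0,\ldots,n$. On a fine grid $\sigma$ can be read off the data without error. We determine how well it can be estimated as the grid becomes coarse. Exact recovery breaks down in the window $\lambda\Delta=\log n+O(1)$. If $ne^{-\lambda\Delta}\to\gamma<\infty$, the local asymptotic minimax risk for $\log\sigma$ is $e^{-\gamma}$ times that of a Gaussian experiment with information
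$$
J_n=\frac{\sigma^2}{v^2}\,n\lambda\Delta+\frac{7n}{4(\lambda\Delta)^2},
$$
provided that $J_n\to\infty$ and, inside the window, that $\sigma/v$ stays away from one. The first term is absent when $\mu$ is unknown. A single explicit estimator attains the bound, and no consistent estimator exists if $J_n$ is bounded. In particular, for fixed parameters the estimator of De Gregorio and Iacus, which uses only the last price, is efficient if and only if $\lambda\Delta-\log n\to\infty$. We also prove that the total variation distance from the sample to the Black--Scholes family is $2\Phi(\sqrt{7n}/(8\lambda\Delta))-1+o(1)$, uniformly in all the parameters, and we give an optimal test.
\\\\
\noindent{\bf key words:} telegraph process, discrete observations, local asymptotic normality, minimax estimation, Black--Scholes model.
\end{abstract}

\section{Introduction}
The simplest random motion with finite velocity is that of a particle which runs along the line at speed $v$ and turns back at the events of a Poisson process $N(t)$ of rate $\lambda$ (Goldstein, 1951; Kac, 1974). Its position is the telegraph process
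\begin{equation}
X(t)=\int_0^tV(s)\,{\rm d}s,\qquad V(t)=V(0)(-1)^{N(t)},
\end{equation}
where $V(0)$ is uniform on $\{-v,v\}$ and independent of $N$. Its law is given in Orsingher (1990). Di Crescenzo and Pellerey (2002) put $X$ in the place of Brownian motion in the Black--Scholes model and obtained the price process
\begin{equation}\label{geo}
S(t)=s_0\exp\{\alpha t+\sigma X(t)\},\qquad \alpha=\mu-\tfrac12\sigma^2 .
\end{equation}

Estimation from observations at the times $t_i=i\Delta$, $0\le i\le n$, with $n\Delta=T$, was first considered by De Gregorio and Iacus (2008). They introduced a pseudo-likelihood for $\lambda$. For the model \eqref{geo}, with $\mu$ and $v$ known, they proposed
\begin{equation}\label{dgi}
\hat\sigma_n=\sqrt{2\Big(\mu-\frac1T\log\frac{S(T)}{s_0}\Big)}
\end{equation}
and a moment estimator $\dot\lambda_n$ built on it, and they examined both by simulation. Iacus and Yoshida (2009) estimated $\lambda$ efficiently when $\Delta\to0$ and $T\to\infty$, and De Gregorio and Iacus (2011) treated a change point in $\lambda$. In this literature the speed is set aside, because any sampling interval without a switch reveals it. We call such an interval {\it straight}.

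The estimator \eqref{dgi} ignores all the intermediate prices, so it is natural to ask when anything is lost by using it. To answer, one has to know how well $\sigma$, or equivalently the speed $\sigma v$ of the log-price, can be estimated once straight intervals are rare or absent. The difficulty is that the Brownian approximation of $\sigma X$ retains only the combination $\sigma^2v^2/\lambda$.

We show that the data carry three kinds of information on $\sigma$. Write $a=\lambda\Delta$. Straight intervals are absent with probability close to $\exp(-ne^{-a})$, and one of them is enough to make the error negligible. The drift gives information $\sigma^2na/v^2$ on $\log\sigma$ if $\mu$ is known. The departure from Brownian motion gives information $7n/(4a^2)$, of which six sevenths lie in the sample kurtosis and one seventh in the first autocorrelation. Our main result, Theorem \ref{th:minimax}, says that there is nothing else. For instance, the velocity of a standard telegraph process cannot be estimated if $n=O((\lambda T)^{2/3})$. Beyond that point its optimal relative error is $2\lambda T/\sqrt{7n^3}$, until $ne^{-a}$ becomes large and the error drops to zero.

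Behind these results is the fact that the Black--Scholes model is a regular boundary point of the family \eqref{geo} in the parameter $\eps=1/a$. The local expansion of the likelihood holds up to $\eps\sim1/\log n$, although the model is not dominated and the support moves with the parameters.

The closest work we know concerns independent increments. Duval and Hoffmann (2011) followed the information on a compound Poisson intensity across time scales, and we borrow their point of view. Duval (2014) studied when such a process can no longer be identified, and Carpentier, Duval and Mariucci (2021) bounded the total variation distance between sampled small jumps and Gaussian variables. For the telegraph process, Barrera and Lukkarinen (2022) and Barrera, Lukkarinen and Pakkanen (2025) bound the Wasserstein distance to Brownian motion, which does not control statistical distinguishability. Harrison and Baker (2018) study numerically the effect of coarse sampling on velocity-jump models. Likelihood theory is available for a fixed dominated hidden Markov model (Bickel and Ritov, 1996) and for hidden switching with a Brownian component (Khasminskii and Kutoyants, 2018; arXiv:2612.21780). It does not cover the present problem, which to our knowledge has not been considered.

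Section \ref{sec:lik} derives the exact likelihood and its local expansion. Section \ref{sec:est} constructs the estimators, proves their optimality and returns to \eqref{dgi}. Section \ref{sec:bs} deals with testing against the Black--Scholes model.

\section{The observations and their likelihood}\label{sec:lik}
Limits are taken as $n\to\infty$, and each of $\Delta,\lambda,\sigma,v,\mu$ may depend on $n$. This covers fixed parameters with a growing step, as well as a fixed horizon with $\lambda\to\infty$. Put
$$
a=\lambda\Delta,\qquad \eps=\frac1a,\qquad U_i=\frac{X(t_i)-X(t_{i-1})}{v\Delta}\in[-1,1],\qquad Z_i=\sqrt a\,U_i,
$$
and $Z_0=0$. The log-returns are
\begin{equation}
Y_i=\log\frac{S(t_i)}{S(t_{i-1})}=m+\beta Z_i,\qquad m=\alpha\Delta,\quad \beta=\sigma v\Delta\sqrt\eps .
\end{equation}
Let $P_\theta$ be the law of $(Y_1,\ldots,Y_n)$ for $\theta=(m,\beta,\eps)$, and let $\F_i=\sigma(Y_1,\ldots,Y_i)$. We also allow $\eps=0$, which means that the $Z_i$ are independent $\N(0,1)$ variables, $a=\infty$ and $U_i=0$. This is the Black--Scholes model. The coarse regime is defined by
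\begin{equation}\label{C}
ne^{-a}\to\gamma\in[0,\infty).
\end{equation}
It implies $a\ge\log n-O(1)$, hence $\eps\to0$. We write $H_1=z$, $H_2=z^2-1$, $H_3=z^3-3z$ and $H_4=z^4-6z^2+3$ for the Hermite polynomials.

Let $\eta_i=V(t_i)/v$, $\omega_i=\eta_{i-1}\eta_i$ and $\tilde Z_i=\eta_{i-1}Z_i$. The pair $(\tilde Z_i,\omega_i)$ is a function of the Poisson events in $(t_{i-1},t_i]$, so these pairs are i.i.d.\ and independent of $\eta_0$. In particular the $|Z_i|$ are i.i.d., as Iacus and Yoshida (2009) noticed. If $\eps=0$ we take for the $\eta_i$ independent fair signs, independent of the $Z_i$. We have
$$
P(|U_i|=1)=e^{-a},\qquad \E\,\omega_i=e^{-2a},\qquad \E\tilde Z_i=\E\,\omega_i\tilde Z_i=\tfrac12\sqrt\eps\,(1-e^{-2a}).
$$
The Feynman--Kac formula for the two-state chain gives, with $\varrho=\sqrt{a^2+at^2}$,
\begin{equation}\label{mgf}
\E e^{tZ_1}=e^{-a}\Big(\cosh\varrho+\frac a\varrho\sinh\varrho\Big)\le e^{\varrho-a}\le e^{t^2/2}.
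\end{equation}
Expanding in $t$, and using $Z_1Z_2=\omega_1\tilde Z_1\tilde Z_2$, we obtain for $a\ge1$, up to errors $O(e^{-2a})$,
\begin{equation}\label{mom}
\E Z_1^2=1-\frac\eps2,\qquad \E Z_1^4=3-6\eps+\frac92\eps^2,\qquad \E Z_1Z_2=\frac\eps4 .
\end{equation}

\subsection{The exact likelihood}
Given $\eta_0=j$ and $2k+1$ switches in the first interval, $(1+jU_1)/2$ has the Beta$(k+1,k+1)$ law. Given $2k\ge2$ switches it has the Beta$(k+1,k)$ law. Summing over $k$ gives the classical formulas, for $|u|<1$ and $s=\sqrt{1-u^2}$,
\begin{equation}\label{ker}
\begin{aligned}
P(U_1\in{\rm d}u,\ \eta_1=-j\mid\eta_0=j)&=\tfrac a2e^{-a}I_0(as)\,{\rm d}u,\\
P(U_1\in{\rm d}u,\ \eta_1=j\mid\eta_0=j)&=\tfrac a2e^{-a}(1+ju)\,s^{-1}I_1(as)\,{\rm d}u,
\end{aligned}
\end{equation}
where $I_\nu$ is the modified Bessel function. With $s=\sqrt{1-\eps z^2}$ define
$$
g(\eps,z)=\frac{\sqrt a}2e^{-a}\Big\{I_0(as)+\frac{I_1(as)}s\Big\},\qquad
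q(\eps,z)=\frac{I_1(as)}{sI_0(as)+I_1(as)} .
$$
Let $g(0,\cdot)$ be the standard normal density and $q(0,\cdot)=\frac12$. Both $g$ and $q$ are even in $z$.

We apply Bayes' formula to \eqref{ker}, with $w_i=\sqrt a\,\E(\eta_i\mid\F_i)$. This is the usual hidden Markov filter; B\"auerle, Gilitschenski and Hanebeck (2014) give a version with Brownian noise. On the set where all $\eps Z_i^2<1$, the law $P_\theta$ has Lebesgue density $\prod_ip_i$, where the conditional density of $Y_i$ is
\begin{equation}\label{filter}
p_i=\frac1\beta\,g(\eps,Z_i)\,d_i,\qquad d_i=1+\eps c_iw_{i-1},\qquad w_i=\frac{c_i+\rho_iw_{i-1}}{d_i}.
\end{equation}
Here $w_0=0$, $c_i=Z_iq(\eps,Z_i)$ and $\rho_i=2q(\eps,Z_i)-1$. For $\eps=0$ we define $w_i$ by the recursion, and the formula for $p_i$ remains true. In all cases $\eps w_i^2\le1$.

\begin{lemma}\label{lem:smooth}
The functions $\log g$ and $q$ are twice continuously differentiable on $\mathcal D=\{0\le\eps\le1,\ \eps z^2<1\}$. Their first and second derivatives, and also $1/(1-q)$, are bounded on $\mathcal D$ by $C(1+|z|)^C$ for an absolute constant $C$. Moreover
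\begin{equation}\label{score}
\partial_\eps\log g(0,z)=-\tfrac18H_4(z)-\tfrac14H_2(z).
\end{equation}
\end{lemma}
\textbf{Proof.} Let $G_\nu(t)=\sqrt{2\pi/t}\,e^{-1/t}I_\nu(1/t)$. The expansion of $I_\nu$ at infinity holds in a sector, so it can be differentiated. Hence $G_\nu$ is smooth and positive on $[0,\infty)$, with $G_0(t)=1+t/8+O(t^2)$ and $G_1(t)=1-3t/8+O(t^2)$. Since $a(1-s)=z^2/(1+s)$,
$$
g=\frac{e^{-z^2/(1+s)}}{2\sqrt{2\pi s}}\Big\{G_0\Big(\frac\eps s\Big)+\frac1sG_1\Big(\frac\eps s\Big)\Big\},\qquad
q=\frac{G_1(\eps/s)}{sG_0(\eps/s)+G_1(\eps/s)} .
$$
Where $\eps z^2\le\frac12$, the functions $q$, $1/(1-q)$, $1/(1+s)$ and $\log g+z^2/(1+s)$ are smooth functions of $(\eps,\eps z^2)$ on a compact rectangle. This gives the bounds there. Inserting $s=1-\eps z^2/2+O(\eps^2)$ gives $\partial_\eps\log g(0,z)=-z^4/8+z^2/2-1/8$, which is \eqref{score}.

Where $\eps z^2>\frac12$ we have $1\le a\le2z^2$, so bounds polynomial in $a$ and $|z|$ suffice. The power series of $F_\nu(x)=x^{-\nu/2}I_\nu(\sqrt x)$ shows that $F_\nu'=F_{\nu+1}/2$ and $0<F_{\nu+1}\le F_\nu$ for $x\ge0$. At $x=a^2-az^2$ we have
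$$
g=\tfrac12\sqrt a\,e^{-a}(F_0+aF_1),\qquad q=\frac{aF_1}{F_0+aF_1}.
$$
Any derivative of $F_0$ or $aF_1$ in $(\eps,z)$ is bounded by the function itself times a polynomial in $a$ and $|z|$. Finally, $1/(1-q)\le1+a$. \hfill$\square$

\subsection{Removing the edge of the support}
Assume \eqref{C} and write $P=P_\theta$. For a bounded sequence $h=(h_1,h_2,h_3)$ we consider $P'=P_{\theta'}$, where
\begin{equation}\label{loc}
m'=m+\frac{\beta h_1}{\sqrt n},\qquad \beta'=\beta\exp\Big(\frac{h_2+h_3/4}{\sqrt n}\Big),\qquad \eps'=\eps+\frac{h_3}{\sqrt n}\ge0 .
\end{equation}
The term $h_3/4$ makes the three directions orthogonal. A prime marks a quantity computed from the same data with $\theta'$; for example $Z_i'=(Y_i-m')/\beta'$. Put
$$
r=\min\{\log n,\ \sqrt a\,(1-n^{-1/4})\},\qquad \Omega_n=\{\max_{i\le n}|Z_i|\le r\}.
$$

\begin{lemma}\label{lem:edge}
Assume \eqref{C} and \eqref{loc}. Then $ne^{-a'}\to\gamma$, and the following hold.

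{\rm(i)} For large $n$, if $|Z_i|\le r$ then the segment from $(\eps,Z_i)$ to $(\eps',Z_i')$ lies in $\mathcal D$.

{\rm(ii)} $P'(|Z_i|>r\mid\F_{i-1})=\gamma/n+o(1/n)$, uniformly in $i$ and in the past. Hence $P(\Omega_n)$ and $P'(\Omega_n)$ tend to $e^{-\gamma}$.

{\rm(iii)} With $P$-probability tending to one, every $i$ satisfies $|U_i|=1$ or $|Z_i|\le r$.
\end{lemma}
\textbf{Proof.} If $a\le4\log^2n$ then $a'-a=O(n^{-1/2}\log^4n)$. Otherwise $e^{-a}$ and $e^{-a'}$ are both $o(1/n)$. Thus $ne^{-a'}\to\gamma$. If $|Z_i|\le r$, then $\eps Z_i^2\le1-n^{-1/4}$, while $\eps z^2$ varies by $O(n^{-1/2}\log^2n)$ along the segment. This proves (i).

The increasing map $Z_i\mapsto Z_i'$ moves $\pm r$ by $O(n^{-1/2}\log n)$, and $r<\log n$ implies $a\le4\log^2n$. For large $n$ we therefore have
$$
\{|U_i'|=1\}\subset\{|Z_i|>r\}\subset\{|Z_i'|>\log n-1\}\cup\{|U_i'|>1-2n^{-1/4}\}.
$$
The two outer events depend only on $|Z_i'|$, so under $P'$ they are independent of the past. By \eqref{mgf}, $P'(|Z_i'|>\log n-1)=o(1/n)$. By \eqref{ker} and the bound $I_0(as)+I_1(as)/s\le(1+a)e^{as}$, we have for $\eps'>0$
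$$
P'(1-2n^{-1/4}<|U_i'|<1)\le2n^{-1/4}a'(1+a')e^{-a'(1-2n^{-1/8})}\le Cn^{-1/4}e^{-7a'/8},
$$
which is $O(n^{-9/8})$. This gives (ii). Taking $h=0$ and a union bound gives (iii). \hfill$\square$\\

Thus $\Omega_n$ is, up to a negligible event, the absence of straight intervals. Let $Q=P(\cdot\mid\Omega_n)$. Under $Q$ the pairs $(\tilde Z_i,\omega_i)$ are still i.i.d.\ and independent of $\eta_0$. Since $P(\Omega_n)\to e^{-\gamma}>0$, convergence in $P$-probability implies convergence in $Q$-probability. Define
$$
f_{0,i}=Z_{i-1}Z_i,\qquad f_{k,i}=H_k(Z_i)\ \ (1\le k\le4),\qquad \zeta_k=\frac1{\sqrt n}\sum_{i=1}^n(f_{k,i}-\E_Pf_{k,i}).
$$

\begin{lemma}\label{lem:clt}
Assume \eqref{C}. Under either of the laws $P$ and $Q$, with $\E_{i-1}$ the corresponding conditional expectation given $\F_{i-1}$,
\begin{equation}\label{mart}
\zeta_k=\frac1{\sqrt n}\sum_i(f_{k,i}-\E_{i-1}f_{k,i})+o_p(1),\qquad
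\frac1n\sum_i\E_{i-1}(f_{k,i}f_{l,i})\stackrel p\to k!\,{\bf 1}_{\{k=l\}},
\end{equation}
and $\zeta_0,\ldots,\zeta_4$ converge jointly to independent $\N(0,k!)$ variables.
\end{lemma}
\textbf{Proof.} By \eqref{ker}, the absolutely continuous part of the $P$-law of $\tilde Z_1$ has density $g(\eps,z)\{1+\sqrt\eps\,zq(\eps,z)\}$. This tends pointwise to the normal density. By \eqref{mgf}, all the moments of $\tilde Z_1$ tend to the normal ones. Passing from $P$ to $Q$ conditions each pair on an event of probability $1-O(1/n)$. By H\"older's inequality this changes each joint moment of $(\tilde Z_1,\omega_1)$ by $O(n^{-3/4})$. We may therefore centre $\zeta_k$ under the law in use, and under both laws $\E\,\omega_1\to0$.

We claim that, uniformly in $i$,
\begin{equation}\label{proj}
\sum_{j\ge i}\|\E_{i-1}f_{k,j}-\E f_{k,j}\|_2=o(1).
\end{equation}
By Jensen's inequality it is enough to condition instead on $\eta_0$ and the first $i-1$ pairs. For $k=2,4$ all the terms then vanish. For $k=1,3$ the conditional mean is $\eta_{i-1}(\E\,\omega_1)^{j-i}\,\E H_k(\tilde Z_1)$. For $k=0$ only $j=i$ contributes, with conditional mean $\eta_{i-1}Z_{i-1}\E\tilde Z_1$. This proves \eqref{proj}.

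Put $L_i=\E_{i-1}f_{k,i}-\E f_{k,i}$. For $j\ge i$ we have $\E L_iL_j=\E\{L_i(\E_{i-1}f_{k,j}-\E f_{k,j})\}$. Hence $\E(\sum_iL_i)^2=o(n)$, which is the first part of \eqref{mart}.

Given $\F_{i-1}$, the law of $Z_i$ is a mixture of the laws of $\pm\tilde Z_1$, so its moments tend uniformly to the normal ones. Also $n^{-1}\sum Z_i\to0$ and $n^{-1}\sum Z_i^2\to1$ in probability, by the first part. The second part of \eqref{mart} follows from the orthogonality of the $H_k$. The fourth moments of the $f_{k,i}$ are bounded, so the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) completes the proof. \hfill$\square$

\subsection{The local expansion}
Set
$$
\Lambda_n=\big(\zeta_1,\ \zeta_2,\ \tfrac14\zeta_0-\tfrac18\zeta_4\big)^\top,\qquad \Gamma={\rm diag}\big(1,\ 2,\ \tfrac7{16}\big).
$$
Since $\frac1{16}+\frac{24}{64}=\frac7{16}$, Lemma \ref{lem:clt} gives $\Lambda_n\to\N(0,\Gamma)$ in law under both $P$ and $Q$.

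\begin{theorem}\label{th:lan}
Assume \eqref{C}, with $\eps\ge0$, and let $\theta'$ be given by \eqref{loc} with $h$ bounded. Then, under $Q=P(\cdot\mid\Omega_n)$,
\begin{equation}\label{lan}
\log\frac{{\rm d}P'}{{\rm d}P}=h^\top\Lambda_n-\frac12h^\top\Gamma h+o_p(1).
\end{equation}
In particular, the model is locally asymptotically normal whenever $ne^{-a}\to0$.
\end{theorem}
\textbf{Proof.} On $\Omega_n$ the left side of \eqref{lan} is $\sum_i\delta_i$, where by \eqref{filter}
\begin{equation}\label{delta}
\delta_i=\log\frac{\beta\,g(\eps',Z_i')}{\beta'g(\eps,Z_i)}+\log\frac{d_i'}{d_i}.
\end{equation}
We write $\Pi_i$ for $C(1+|Z_i|)^C$, where $C$ may change from line to line but does not depend on $i$ or $n$. Under $Q$ the variable $\Pi_i$ is independent of $\F_{i-1}$ and has bounded moments of all orders. We write $\bar o(1)$ for variables that tend to zero in every $L^p(Q)$, $p<\infty$, uniformly in $i$.

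{\it The filter.} Since $\eps Z_i^2\le1$ and $\eps w_{i-1}^2\le1$, Lemma \ref{lem:smooth} gives
$$
d_i\ge1-q(\eps,Z_i)\ge1/\Pi_i,\qquad |d_i-1|\le\sqrt\eps\,\Pi_i,\qquad |\rho_i|+|c_i-Z_i/2|\le\eps\Pi_i .
$$
It follows from \eqref{filter} that $|w_i-Z_i/2|\le\sqrt\eps\,\Pi_i$, and so $|w_i|\le\Pi_i$. The same bounds hold for the primed quantities. By Lemmas \ref{lem:smooth} and \ref{lem:edge}(i),
$$
|c_i'-c_i|+|\rho_i'-\rho_i|\le n^{-1/2}\Pi_i .
$$
Put $b_i=\sqrt n\,|w_i'-w_i|$. When $\theta$ is replaced by $\theta'$, the numerator and the denominator of $w_i$ in \eqref{filter} each change by at most $n^{-1/2}\Pi_i(\Pi_{i-1}+\eps b_{i-1})$. Hence
\begin{equation}\label{rec}
b_i+\sqrt n\,|d_i'-d_i|\le\Pi_i(\Pi_{i-1}+\eps b_{i-1}).
\end{equation}
By independence, $\|b_i\|_p\le C_p(1+\eps\|b_{i-1}\|_p)$. Since $b_0=0$ and $\eps\to0$, we get $\sup_i\|b_i\|_p\le2C_p$ for large $n$.

{\it The increments.} These bounds give
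$$
\sqrt n\,(d_i'-d_i)=h_3c_i'w_{i-1}'+\eps\sqrt n\,(c_i'w_{i-1}'-c_iw_{i-1})=\tfrac14h_3Z_{i-1}Z_i+\bar o(1).
$$
Every $d$ between $d_i$ and $d_i'$ satisfies $|1/d-1|\le\sqrt{\eps+\eps'}\,\Pi_i$, so $\sqrt n\log(d_i'/d_i)$ has the same expansion. Next,
$$
\sqrt n\,(Z_i'-Z_i)=-h_1-(h_2+h_3/4)Z_i+O(n^{-1/2}\Pi_i).
$$
By Taylor's formula and Lemma \ref{lem:smooth}, $\sqrt n$ times the first term of \eqref{delta} equals
$$
h_1Z_i+\Big(h_2+\frac{h_3}4\Big)H_2(Z_i)-h_3\Big(\frac{H_4(Z_i)}8+\frac{H_2(Z_i)}4\Big)+O\big((\eps+n^{-1/2})\Pi_i\big).
$$
Altogether,
\begin{equation}\label{incr}
\sqrt n\,\delta_i=h_1f_{1,i}+h_2f_{2,i}+h_3\big(\tfrac14f_{0,i}-\tfrac18f_{4,i}\big)+\bar o(1).
\end{equation}
By \eqref{mart} and the orthogonality of martingale differences,
\begin{equation}\label{two}
\sum_i(\delta_i-\E_{i-1}\delta_i)=h^\top\Lambda_n+o_p(1),\qquad \sum_i\E_{i-1}\delta_i^2=h^\top\Gamma h+o_p(1).
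\end{equation}
Moreover $\sum_i\E|\delta_i|^3=O(n^{-1/2})$.

{\it The centring.} The remainder in \eqref{incr} may decay only logarithmically, which is too slow to compute $\sum_i\E_{i-1}\delta_i$ directly. We use instead Le Cam's device of exploiting the normalisation of the densities. Under $Q$ the conditional density of $Y_i$ is $p_i{\bf 1}_{\{|Z_i|\le r\}}/P(|Z_1|\le r)$. By Lemma \ref{lem:edge}(ii), uniformly in $i$ and in the past,
$$
\E_{i-1}e^{\delta_i}=\frac{P'(|Z_i|\le r\mid\F_{i-1})}{P(|Z_1|\le r)}=1+o(1/n).
$$
Since $r\le\log n$, \eqref{rec} and the Taylor bound give $|\delta_i|\le Cn^{-1/2}(\log n)^C(1+b_{i-1})$. For large $n$ we thus have $|\delta_i|\le1$ on the $\F_{i-1}$-measurable event $\{b_{i-1}\le n^{1/4}\}$. On that event
$$
\E_{i-1}\delta_i=-\tfrac12\E_{i-1}\delta_i^2+O(\E_{i-1}|\delta_i|^3)+o(1/n).
$$
The bound on $\|b_i\|_8$ shows that these events hold for all $i\le n$ with probability tending to one. Summing over $i$ and using \eqref{two} proves \eqref{lan}. \hfill$\square$

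\subsection{A moment estimator of $\eps$}
Let $\bar Y$ be the sample mean and $s_Y^2=n^{-1}\sum(Y_i-\bar Y)^2$. We combine the first autocorrelation and the excess kurtosis,
$$
\hat r=\frac1{ns_Y^2}\sum_{i=2}^n(Y_{i-1}-\bar Y)(Y_i-\bar Y),\qquad \hat\kappa=\frac1{ns_Y^4}\sum_{i=1}^n(Y_i-\bar Y)^4-3,
$$
in the proportion dictated by $\Lambda_n$:
\begin{equation}\label{K}
K_n=\frac{4\hat r-2\hat\kappa}7 .
\end{equation}
By \eqref{mom}, the population value of $K_n$ is, up to $O(e^{-2a})$,
$$
\psi(\eps)=\frac{\eps(1-8\eps/7)}{(1-\eps/2)^2}.
$$
This function increases on $[-\frac12,\frac12]$ and $\psi'(0)=1$. Let $\hat\eps$ minimise $|K_n-\psi|$ on that interval, and put $\hat\beta^2=s_Y^2/(1-\hat\eps/2)$.

\begin{lemma}\label{lem:mom}
Under \eqref{C}, both $\sqrt n\,(K_n-\psi(\eps))$ and $\sqrt n\,(\hat\eps-\eps)$ equal $\frac{16}7\Lambda_{n,3}+o_p(1)$. Furthermore $\sqrt n\log(s_Y^2/{\rm Var}\,Y_1)=\zeta_2+o_p(1)$ and $\hat\beta/\beta=1+O_p(n^{-1/2})$.
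\end{lemma}
\textbf{Proof.} We may replace $Y_i$ by $Z_i$. By Lemma \ref{lem:clt}, the averages of $Z_i$ and $Z_i^3$ are $O_p(n^{-1/2})$. Centring at the sample mean therefore changes the averages of $Z_i^2$, $Z_i^4$ and $Z_{i-1}Z_i$ by $O_p(1/n)$. We expand around the values \eqref{mom}, which tend to $(1,3,0)$ and have errors $O(n^{-2})$. The fluctuations of $\sqrt n\,\hat r$ and $\sqrt n\,\hat\kappa$ are then $\zeta_0+o_p(1)$ and $\zeta_4+o_p(1)$, and $(4\zeta_0-2\zeta_4)/7=\frac{16}7\Lambda_{n,3}$. The other claims follow by the delta method. \hfill$\square$

\section{Optimal estimation for the geometric telegraph process}\label{sec:est}
In this section $\sigma$ and $\lambda$ are unknown and $v$ is known. We treat two models together. In the {\it tied} model, which is that of De Gregorio and Iacus (2008), $\alpha=\mu-\sigma^2/2$ with $\mu$ known. In the {\it free} model $\alpha$ is an unrelated nuisance parameter. Our lower bounds for the free model hold even if $\alpha$ is known. So the results also cover the standard telegraph process with unknown velocity, on taking $\alpha=0$, $v=1$ and $\sigma$ for the velocity. Define $J_n=A_n+B_n$, where
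\begin{equation}
A_n=\begin{cases}\sigma^2na/v^2&\text{(tied model)},\\0&\text{(free model)},\end{cases}
\qquad\qquad B_n=\frac{7n}{4a^2}.
\end{equation}

\subsection{Construction of the estimator}
Since $\eps=\beta^2/(\sigma v\Delta)^2$, we consider for $x>0$ the contrast
$$
D_n(x)=\frac n{\hat\beta^2}\Big\{\bar Y-\Big(\mu-\frac{x^2}2\Big)\Delta\Big\}^2+\frac{7n}{16}\Big\{\hat\eps-\frac{\hat\beta^2}{(xv\Delta)^2}\Big\}^2,
$$
whose first term is dropped in the free model. Let $\tilde\sigma_n$ be a measurable choice with $D_n(\tilde\sigma_n)\le\inf D_n+1/n$. In the free model one can take $\tilde\sigma_n=\hat\beta/(v\Delta\sqrt{\hat\eps})$ when $\hat\eps>0$. Let $i^*$ maximise $|Y_i-\bar Y|$, let $\iota$ be the sign of $Y_{i^*}-\bar Y$, and put $M_n=|Y_{i^*}-\bar Y|/(v\Delta)$.

The estimator $\sigma_n^*$ is given by the first of the following rules that applies. It is defined arbitrarily if all the returns are equal.
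\begin{enumerate}
\item If the largest and the smallest return each occur at least twice, then $\sigma_n^*=(\max Y_i-\min Y_i)/(2v\Delta)$.
\item If $|M_n/\tilde\sigma_n-1|>n^{-1/3}$, then $\sigma_n^*=\tilde\sigma_n$.
\item Otherwise the interval $i^*$ is declared straight. In the free model $\sigma_n^*=M_n$. In the tied model $\sigma_n^*$ is the positive root of $(\mu-x^2/2+\iota vx)\Delta=Y_{i^*}$ nearest to $\tilde\sigma_n$, or $\tilde\sigma_n$ if there is none.
\end{enumerate}
In the tied model the upper endpoint $(\mu-\sigma^2/2+\sigma v)\Delta$ of the support takes the same value at $\sigma$ and at $2v-\sigma$. To keep these two values apart we assume that
\begin{equation}\label{sep}
\liminf|\sigma/v-1|>0\quad\text{if the model is tied and }0<\gamma<\infty .
\end{equation}

\begin{theorem}\label{th:upper}
{\rm(i)} If $ne^{-a}\to\infty$ and $\lambda T\to\infty$, then $P(\sigma_n^*=\sigma)\to1$.

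{\rm(ii)} If \eqref{C} and \eqref{sep} hold and $J_n\to\infty$, then the law of $\sqrt{J_n}\log(\sigma_n^*/\sigma)$ converges to the mixture that gives weight $1-e^{-\gamma}$ to the point $0$ and weight $e^{-\gamma}$ to $\N(0,1)$.

{\rm(iii)} If $J_n$ is bounded, the laws of the sample under $(\sigma,\lambda)$ and $(2\sigma,4\lambda)$, with the same $\alpha$ in the free model, are mutually contiguous. Hence no estimator of $\log\sigma$, or of $\log\lambda$, is consistent under both.
\end{theorem}
\textbf{Proof.} (i) The $|U_i|$ are independent and have no atom in $[0,1)$. Almost surely, ties occur only among straight intervals, and rule 1 returns $\sigma$ whenever it applies. Let $N_\pm$ be the number of $i$ with $U_i=\pm1$. Then $\E N_\pm=ne^{-a}/2$, and for $i<j$
$$
P(U_i=U_j=1)=\tfrac14e^{-2a}\big(1+e^{-2a(j-i-1)}\big).
$$
Since $na=\lambda T\to\infty$,
$$
\frac{{\rm Var}\,N_\pm}{(\E N_\pm)^2}\le\frac2{ne^{-a}}+\frac2{n(1-e^{-2a})}\to0 .
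$$
So rule 1 applies with probability tending to one.

(ii) We first study $\tilde\sigma_n$. Put $\xi_1=\zeta_1$ and $\xi_2=4\Lambda_{n,3}/\sqrt7$. Under both $P$ and $Q$ these converge to independent standard normal variables. By Lemma \ref{lem:mom} and $\eps\to0$,
$$
D_n(\sigma e^t)=\frac{\beta^2}{\hat\beta^2}\Big\{\xi_1+\sqrt{A_n}\,\frac{e^{2t}-1}2\Big\}^2+\Big\{\xi_2+o_p(1)+\frac{\hat\beta^2}{\beta^2}\sqrt{B_n}\,\frac{1-e^{-2t}}2\Big\}^2,
$$
where the $o_p(1)$ does not depend on $t$. In the free model the first term is constant in $t$, so keeping it does no harm. As $D_n(\sigma)=O_p(1)$, the value $t=\log(\tilde\sigma_n/\sigma)$ satisfies
$$
\sqrt{A_n}\,|e^{2t}-1|+\sqrt{B_n}\,|1-e^{-2t}|=O_p(1).
$$
Since $J_n\to\infty$, this forces $t=O_p(J_n^{-1/2})$. For $t=u/\sqrt{J_n}$, uniformly for bounded $u$, the contrast equals $(\xi_1+u\sqrt{A_n/J_n})^2+(\xi_2+u\sqrt{B_n/J_n})^2+o_p(1)$. This quadratic has leading coefficient one, so
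\begin{equation}\label{prelim}
\sqrt{J_n}\log\frac{\tilde\sigma_n}\sigma=-\sqrt{\frac{A_n}{J_n}}\,\xi_1-\sqrt{\frac{B_n}{J_n}}\,\xi_2+o_p(1).
\end{equation}
The right side tends to $\N(0,1)$ under $P$ and under $Q$.

Next, $M_n/\sigma=\max_i|U_i-\bar U|$, where the mean $\bar U$ of the $U_i$ is $O_p((na)^{-1/2})$. If $a\le4\log^2n$, then $J_n\ge B_n\ge n/(10\log^4n)$, and \eqref{prelim} gives
\begin{equation}\label{close}
\tilde\sigma_n/\sigma=1+o_p(n^{-1/3}).
\end{equation}
On $\Omega_n$ rule 1 almost surely does not apply, and we claim that rule 2 does with probability tending to one. If $a\le4\log^2n$, this follows from \eqref{close} and $M_n/\sigma\le1-n^{-1/4}+|\bar U|$. If $a>4\log^2n$, it follows from $M_n/\sigma\le\frac12+|\bar U|$ and $\tilde\sigma_n/\sigma\to1$. This gives the Gaussian component, whose weight is $\lim P(\Omega_n)=e^{-\gamma}$.

It remains to consider $\Omega_n^c$ when $\gamma>0$, in which case $a\sim\log n$. By Lemma \ref{lem:edge}(iii), outside an event of vanishing probability there is a straight interval, and all non-straight intervals have $|U_i|\le1-n^{-1/4}$. Since $\bar U=o_p(n^{-1/4})$, we may suppose that $U_{i^*}=\iota$ and $|M_n/\sigma-1|\le|\bar U|$. By \eqref{close}, rule 1 or rule 3 then applies with probability tending to one. In the free model $\sqrt{J_n}\,|\bar U|=O_p(a^{-3/2})\to0$. In the tied model the roots in rule 3 are $\sigma$ and $2\iota v-\sigma$, and by \eqref{sep} and \eqref{close} the first is chosen. This gives the mass at zero.

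(iii) As $B_n$ is bounded, so is $\sqrt n\,\eps$, and \eqref{C} holds with $\gamma=0$. The second parameter has $\beta'=\beta$ and $\eps'=\eps/4$. It is of the form \eqref{loc} with $h_1=-\frac32\sqrt{A_n}$, $h_3=-\frac34\sqrt n\,\eps$ and $h_2=-h_3/4$, all bounded. Theorem \ref{th:lan} and Le Cam's first lemma give mutual contiguity. \hfill$\square$

\subsection{The minimax risk}
To estimate $\lambda$ we keep the variance equation of De Gregorio and Iacus (2008) and insert $\sigma_n^*$ in it. The function
$$
\varphi(a)=\E U_1^2=\frac1a-\frac{1-e^{-2a}}{2a^2}
$$
decreases from $1$ to $0$. Let $\lambda_n^*$ solve $s_Y^2=(\sigma_n^*v\Delta)^2\varphi(\lambda_n^*\Delta)$, with an arbitrary value if there is no solution. The same equation with $\hat\sigma_n$ gives their estimator $\dot\lambda_n$.

Let $\Theta_n(R)$ be the set of parameter values of the model whose $\theta'$ satisfies \eqref{loc} with $|h|\le R$. Let $\ell\not\equiv0$ be a bounded, continuous and even loss function, nondecreasing on $[0,\infty)$, with $\ell(0)=0$. Let $\xi\sim\N(0,1)$.

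\begin{theorem}\label{th:minimax}
Assume \eqref{C}, \eqref{sep} and $J_n\to\infty$. Every sequence of estimators $\check\sigma_n$ satisfies
\begin{equation}\label{lam}
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\Theta_n(R)}\E_{\theta'}\,\ell\Big(\sqrt{J_n}\log\frac{\check\sigma_n}{\sigma'}\Big)\ge e^{-\gamma}\,\E\,\ell(\xi).
\end{equation}
For $\check\sigma_n=\sigma_n^*$ and every $R$, the supremum converges to the right side. If $\gamma=0$, the same two statements hold for estimators of $\lambda$ and for $\lambda_n^*$, with $J_n$ replaced by
$$
\tilde J_n=\Big(\frac4{J_n}+\frac2n\Big)^{-1}.
$$
\end{theorem}
\textbf{Proof.} {\it Attainment.} Take any sequence in $\Theta_n(R)$. It has the same $\gamma$, by Lemma \ref{lem:edge}. We have
$$
\frac{\sigma'}\sigma=\frac{\beta'}\beta\sqrt{\frac\eps{\eps'}},\qquad \sqrt{B_n}\,\Big|\frac{\eps'}\eps-1\Big|\le\frac{\sqrt7}2R,\qquad \sqrt{A_n}\,\Big|\frac{\sigma'^2}{\sigma^2}-1\Big|\le2R .
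$$
The last bound holds because $h_1=-\frac12\sqrt{A_n}(\sigma'^2/\sigma^2-1)$ in the tied model. Since $J_n\to\infty$ and $\beta'/\beta\to1$, the ratios $\sigma'/\sigma$, $\eps'/\eps$ and $J_n'/J_n$ tend to one. Theorem \ref{th:upper}(ii) thus applies along every such sequence, which proves the claim for $\sigma_n^*$.

The derivative of $\log\varphi(a)$ with respect to $\log a$ tends to $-1$ as $a\to\infty$. By Lemma \ref{lem:mom},
\begin{equation}\label{lamexp}
\log\frac{\lambda_n^*}\lambda=(1+o_p(1))\Big(2\log\frac{\sigma_n^*}\sigma-\frac{\zeta_2+o_p(1)}{\sqrt n}\Big).
\end{equation}
If $\gamma=0$, then \eqref{prelim} holds for $\sigma_n^*$. The variable $\zeta_2$ has limiting variance $2$ and is asymptotically independent of $(\xi_1,\xi_2)$. Hence $\tilde J_n^{1/2}\log(\lambda_n^*/\lambda)\to\N(0,1)$, and again this holds along every sequence in $\Theta_n(R)$.

{\it Lower bound.} We use the H\'ajek--Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, under $Q_{n,0}$ and for each real $t$, $\log({\rm d}Q_{n,t}/{\rm d}Q_{n,0})=t\chi_n-t^2/2+o_p(1)$ with $\chi_n\to\N(0,1)$. Then for any statistics $W_n$
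$$
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \E_{Q_{n,t}}\ell(W_n-t)\ge\E\,\ell(\xi).
$$

Let $x,y\to0$ be sequences such that $\sqrt{J_n}\,x$ and $\sqrt n\,(x-y/2)$ are bounded. Let $P_t$ be the law of the sample under
$$
\sigma_t=\sigma e^{tx},\qquad \lambda_t=\lambda\exp\Big(\frac{ty}{1-\eps/2}\Big),
$$
with $\alpha$ held fixed in the free model. Since $B_n=o(n)$, we have $\sqrt{B_n}\,y/2=\sqrt{B_n}\,x+o(1)$, so $\sqrt n\,\eps y$ is bounded. Substitution in \eqref{loc} gives
$$
h=t\big(-\sqrt{A_n}\,x,\ \sqrt n\,(x-y/2),\ -\sqrt n\,\eps y\big)+o(1),
$$
and therefore
\begin{equation}\label{quad}
h^\top\Gamma h=t^2\big\{J_nx^2+2n(x-y/2)^2\big\}+o(1).
\end{equation}
In particular, any finite set of values of $t$ gives parameters in $\Theta_n(R)$, for some $R$ and all large $n$.

For $\sigma$ choose $x=J_n^{-1/2}$ and $y=2x$, so that the braces in \eqref{quad} equal one. We have $P_t(\Omega_n)\to e^{-\gamma}$ for every $t$. By Theorem \ref{th:lan}, the laws $Q_{n,t}=P_t(\cdot\mid\Omega_n)$ then satisfy the hypothesis above. Take $W_n=\sqrt{J_n}\log(\check\sigma_n/\sigma)$. The loss at $\sigma_t$ is $\ell(W_n-t)$, and
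$$
\E_{P_t}\ell(W_n-t)\ge P_t(\Omega_n)\,\E_{Q_{n,t}}\ell(W_n-t).
$$
This proves \eqref{lam}.

For $\lambda$ choose $y=\tilde J_n^{-1/2}$ and $x=2\tilde J_n^{1/2}/J_n\le J_n^{-1/2}$. Then $x-y/2=-\tilde J_n^{1/2}/n$, and the braces equal $\tilde J_n(4/J_n+2/n)=1$. Take $W_n=(1-\eps/2)\tilde J_n^{1/2}\log(\check\lambda_n/\lambda)$. The loss at $\lambda_t$ is at least $\ell(W_n-t)$, and we conclude as before. \hfill$\square$

\subsection{Efficiency of the earlier estimators}
We call an estimator efficient if it attains the bound of Theorem \ref{th:minimax}.

\begin{corollary}\label{cor:dgi}
In the tied model assume \eqref{C}, \eqref{sep} and $A_n\to\infty$. The estimator $\hat\sigma_n$ of \eqref{dgi} is efficient if and only if
$$
\lambda\Delta-\log n\to\infty\qquad\text{and}\qquad \sigma^2(\lambda\Delta)^3/v^2\to\infty .
$$
In that case $\dot\lambda_n$ is efficient too. If $\sigma$ and $v$ are fixed, the first condition implies the second.
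\end{corollary}
\textbf{Proof.} We have $\hat\sigma_n^2/\sigma^2=1-2\zeta_1/\sqrt{A_n}$. So $\hat\sigma_n$ exists with probability tending to one, and $\sqrt{A_n}\log(\hat\sigma_n/\sigma)=-\zeta_1+o_p(1)$. This holds along every sequence in $\Theta_n(R)$, so the maximal risk is $\E\,\ell(\sqrt{J_n/A_n}\,\xi)+o(1)$. The function $c\mapsto\E\,\ell(c\xi)$ is strictly increasing. The bound is therefore attained exactly when $\gamma=0$ and $B_n/A_n\to0$, which are the two conditions. In that case $\hat\sigma_n$ satisfies \eqref{prelim}, and the argument based on \eqref{lamexp} applies to $\dot\lambda_n$. \hfill$\square$\\

The Monte Carlo design of De Gregorio and Iacus (2008) lies on both sides of the threshold. For $T=500$, $v=1$, $\sigma=0.5$ and $\lambda=2$ they report a root mean square error of $0.031$ for $\hat\sigma_n$ at every $n$, in agreement with $\sigma/\sqrt{A_n}=0.032$. For $n=100$ one has $ne^{-a}\approx0.005$, $A_n=250$ and $B_n=1.75$, so the asymptotic theory leaves almost nothing to gain. For $n=500$ one has $ne^{-a}\approx68$, and $\sigma$ can be recovered exactly.

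Their pseudo-likelihood for the standard telegraph process is the product of the marginal laws of the increments. These laws are symmetric, so it depends on the data only through the absolute increments. This has a definite cost when the velocity is unknown.

\begin{corollary}
Consider the free model with $\alpha=0$ known, and assume \eqref{C} and $B_n\to\infty$. For estimators that are functions of $|Y_1|,\ldots,|Y_n|$, the right side of \eqref{lam} can be replaced by $e^{-\gamma}\,\E\,\ell(\sqrt{7/6}\,\xi)$.
\end{corollary}
\textbf{Proof.} Here $h_1=0$, the $|Y_i|$ are i.i.d., and $\Omega_n$ is determined by them. On $\Omega_n$ their log-likelihood ratio is the sum of the first terms in \eqref{delta}. The proof of Theorem \ref{th:lan}, with the filter omitted, gives \eqref{lan} with $\Lambda_{n,3}=-\zeta_4/8$ and $\Gamma_{33}=\frac38=\frac67\cdot\frac7{16}$. So \eqref{quad} holds with $\frac67B_n$ in place of $J_n=B_n$. Repeat the proof of the lower bound with $x=(\frac67B_n)^{-1/2}$, $y=2x$ and the loss $\ell(\sqrt{7/6}\,\cdot)$. \hfill$\square$

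\section{Comparison with the Black--Scholes model}\label{sec:bs}
Theorem \ref{th:lan} includes the point $\eps=0$, so it also tells when the finite velocity can be detected at all. Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and let
$$
{\rm TV}_n(a)=\inf_{m',\beta'}\big\|P_{(m,\beta,1/a)}-P_{(m',\beta',0)}\big\|
$$
be the distance from the law of the $n$ returns to the Black--Scholes family. It does not depend on $m$ or $\beta$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:tv}
As $n\to\infty$,
$$
\sup_{a>0}\Big|{\rm TV}_n(a)-\Big\{2\Phi\Big(\frac{\sqrt{7n}}{8a}\Big)-1\Big\}\Big|\to0 .
$$
The test that rejects the Black--Scholes model when $\sqrt{7n}\,K_n/4>z_p=\Phi^{-1}(1-p)$ has asymptotic level $p$. If $\sqrt n/a\to\tau<\infty$, its power tends to $\Phi(\sqrt7\,\tau/4-z_p)$, and no test of asymptotic level $p$ has larger limiting power.
\end{theorem}
\textbf{Proof.} Take any sequence of values of $a$. Passing to a subsequence, we may suppose that $\sqrt n/a\to\tau\in[0,\infty]$ and that $ne^{-a}$ converges in $[0,\infty]$. The statistic $W_n=\sqrt{7n}\,K_n/4$ has the same law under all Black--Scholes models, and by Lemma \ref{lem:mom} this law tends to $\N(0,1)$.

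Let $\tau<\infty$ and put $c=\sqrt7\,\tau/4$. Apply Theorem \ref{th:lan} at the Black--Scholes point $(m,\beta e^{-1/(4a)},0)$ with $h=(0,0,\sqrt n/a)$, for which $\theta'=(m,\beta,1/a)$. Under that Black--Scholes law, the likelihood ratio $L$ satisfies $\log L\to\N(-c^2/2,c^2)$. The distance between the two laws is $\E(1-L)^+$, which tends to $2\Phi(c/2)-1$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(c-z_p)$.

Under the telegraph law, Lemma \ref{lem:mom} gives $W_n\to\N(c,1)$. So the test attains this power. Moreover, the event $\{W_n>c/2\}$ separates the telegraph law from all Black--Scholes laws at once by $2\Phi(c/2)-1+o(1)$.

Let $\tau=\infty$. We must show that ${\rm TV}_n(a)\to1$. If \eqref{C} holds, Lemma \ref{lem:mom} gives $W_n\to\infty$ in probability. If $ne^{-a}\to\infty$, then with probability tending to one there are three straight intervals, and hence two equal returns. This event has probability zero under every Black--Scholes law. \hfill$\square$\\

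Since $\sqrt n/a=n^{3/2}/(\lambda T)$, the two models are asymptotically indistinguishable if and only if $n=o((\lambda T)^{2/3})$. The kurtosis enters \eqref{K} with a negative sign because the telegraph returns have lighter tails than Gaussian ones.

\section{Conclusions}
The volatility of the geometric telegraph process can be computed exactly as long as $\lambda\Delta-\log n\to-\infty$ and $\lambda T\to\infty$. Across a window of bounded width the problem becomes a regular one. Beyond the window, the mean, variance, kurtosis and first autocorrelation of the returns are locally asymptotically sufficient. With fixed parameters and known $\mu$, the last price alone is then efficient for $\sigma$.

Two cases inside the window are not settled here. We have not determined the minimax constant for $\lambda$, nor the one for $\sigma$ in the tied model when $\sigma/v\to1$. Exact recovery also relies on prices recorded without error. It would be useful to know how the transition is smoothed by rounding or by observation noise.

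\end{document}
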